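\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\lexmin}{\operatorname{lexmin}}

\title{\LARGE \bf Certified Risk-Aware Control with Rulebooks\\
from Simulation Rollouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of a policy under $m$ totally ordered risk requirements
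when the risks cannot be evaluated and only a simulator is available.
The policy space is a known compact subset of $\R^d$, violations are bounded
and Lipschitz in the policy in every scenario, and scenarios can be replayed.
Each rule has its own law-invariant coherent risk measure, which must assign
vanishing risk to events of vanishing probability.
We give an anytime algorithm whose optimality gaps hold for the true risks at
all budgets, with any prescribed confidence, and converge to zero at all
priority levels. Without the condition on rare events, no algorithm can
guarantee this.
The result extends a theorem of Wongpiromsarn that requires exact risk
evaluations, and it removes the two additional convergence assumptions of that
theorem.
For CVaR with tail probability $\beta$, a gap $\eps$ takes
$\beta^{-1}\eps^{-\max\{d+(d-1)k,\,2+2k\}}$ expected rollouts up to
logarithmic factors, where $k=\min\{m-1,d\}$, and we prove a worst-case lower
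bound of the same order.
For $d\ge3$, exact risk evaluations would not reduce this exponent.
We also determine the exponent for risk measures whose sensitivity to rare
events follows a power law.
\end{abstract}

\section{Introduction}

An autonomous vehicle must often choose among maneuvers none of which meets
all of its requirements. Rulebooks resolve such conflicts by ranking the
requirements, so that comfort, for example, is given up before collision
avoidance \cite{Censi,Formal}. When the outcome of a maneuver is random, each
rule is judged through a risk measure, such as Conditional Value at Risk
(CVaR), and a threshold \cite{RiskRulebooks}.

Wongpiromsarn \cite{Source} gave a branch-and-bound algorithm for the
resulting lexicographic problem with black-box Lipschitz risks. It returns a
policy and one optimality gap per rule, and these gaps are valid at every
budget \cite[Thm.~1]{Source}. With the earlier levels held fixed, the gap at a
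given level tends to zero under two further assumptions
\cite[Thm.~3]{Source}: the policy space is a finite union of boxes, and the
sampled incumbents approach the optimal value as fast as the boxes shrink. No
rate is given. Both theorems require exact values of the risks. In an
application such as the highway merge of \cite{Source}, one can only simulate
a policy in a sampled scenario, and the gaps then refer to empirical risks.
Accounting for the sampling error is left open there.

For a single objective, the cost of certified Lipschitz optimization is well
understood \cite{Bachoc,Montbrun,Zhao}. In dimension $d$, the worst-case cost
of accuracy $\eps$ has order $\eps^{-d}$ with exact evaluations and, up to
logarithms, $\eps^{-d-2}$ with independent additive noise. These results cover
neither priorities nor tail risks. Priorities are an obstacle because an
arbitrarily small error in one objective can change the optimal value of the
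next by a constant; see \cite{Nefedov,Zhang} for this instability.
Approximate optimization under rulebooks has also been studied on graphs with
known costs \cite{RApex}, and estimation rates for risk measures are studied
in \cite{Bartl}.

This paper certifies the true risks and charges for every rollout. Our
algorithm combines box pruning with two existing ideas. The first is
multilevel Monte Carlo, introduced by Heinrich for parametric integration
\cite{Heinrich} and applied to CVaR, across discretization levels, by
Krumscheid and Nobile \cite{Krumscheid}. For one rule measured by its
expectation, our exponent $\max\{d,2\}$ is the one that Heinrich's method
yields. We apply the method to monotone lower bounds on the violations, in the
spirit of chaining with brackets \cite{Ossiander}. The second idea is rounding
on a randomly shifted grid \cite{Hochbaum,Saks}. The link between the two is a
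stability estimate for the rounded lexicographic minimum that holds inside
every box. It limits how many coarse boxes contain an unpruned fine box, and
coarse boxes are the ones that need many scenarios.

We obtain four results for bounded violations that are Lipschitz in every
scenario, with scenarios that can be replayed.
First, for law-invariant coherent risk measures that assign vanishing risk to
events of vanishing probability, we prove that the certificate of
\cite{Source} holds with prescribed confidence and that all of its gaps
converge to zero, without the two further assumptions
(Theorems~\ref{thm:valid} and~\ref{thm:rate}).
Second, if this risk vanishes at a polynomial rate, we bound the number of
rollouts. Up to logarithms, the bound is the maximum of a search cost and an
estimation cost rather than their product (Theorem~\ref{thm:rate}).
Third, we prove that the bound is optimal in the worst case, up to logarithms,
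for CVaR and for power-law risk measures (Theorem~\ref{thm:lower}).
Fourth, we show that convergence cannot be guaranteed for any other
law-invariant coherent risk measure, including worst-case risk, or for Value
at Risk (Theorem~\ref{thm:impossible}).

\section{Preliminaries}

We write $[x]_+=\max\{x,0\}$ and $\one=(1,\ldots,1)$. For vectors, $\le$ and
$\lceil\cdot\rceil$ act componentwise, while $\preceq$ is the lexicographic
order. Note that $x\le y$ implies $x\preceq y$.

Let $\Pi$ be a set of policies. As in \cite{Source}, the rulebook has been
refined to a total order $r_1>\cdots>r_m$. The violation of rule $i$ by policy
$\pi$ in a random scenario $\omega$ is $r_i^\pi(\omega)$. The rule has a risk
measure $\rho_i$ and a threshold $\gamma_i\ge0$, which define the risk
$q_i(\pi)=\rho_i(r_i^\pi)$ and the excess risk
$e_i(\pi)=[q_i(\pi)-\gamma_i]_+$. For $D\subseteq\Pi$, let
$\alpha_i(D)=\inf_{\pi\in D}e_i(\pi)$.

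\begin{definition}\label{def:valid}
A \emph{report} is a triple $(\widehat\pi,\overline\alpha,\eps)$. Its domains
are $D_0=\Pi$ and
$D_i=\{\pi\in D_{i-1}\mid e_i(\pi)\le\overline\alpha_i\}$. It is \emph{valid}
if $\widehat\pi\in D_m$ and
\[
 \overline\alpha_i-\alpha_i(D_{i-1})\le\eps,\qquad i=1,\ldots,m.
\]
\end{definition}

A valid report satisfies $e_i(\widehat\pi)-\alpha_i(D_{i-1})\le\eps$, which is
the conclusion of \cite[Thm.~1]{Source} with every gap equal to $\eps$. It
also satisfies $g(\widehat\pi)\le\eps$, where
\begin{multline*}
 g(\pi)=\max_i\ \sup\{e_i(\pi)-e_i(\pi')\mid \pi'\in\Pi,\\
 e_j(\pi')\le e_j(\pi)\text{ for all }j<i\},
\end{multline*}
because every competitor of $\widehat\pi$ at level $i$ lies in $D_{i-1}$. A
policy is lexicographically optimal exactly when $g(\pi)=0$.

For a bounded random variable $X$ and $u\in(0,1]$,
\begin{equation}\label{eq:cvar}
 \CVaR_u(X)=\min_{\eta\in\R}\ \{\eta+u^{-1}\E[X-\eta]_+\}.
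\end{equation}
If $X\ge0$, the minimum is attained at the least $\eta\ge0$ with
$\Pr(X>\eta)\le u$ \cite{Rockafellar}. On an atomless probability space, the
law-invariant coherent risk measures of bounded variables are exactly the
functionals
\begin{equation}\label{eq:kusuoka}
 \rho(X)=\sup_{\mu\in\mathcal M}\int\CVaR_u(X)\,\mu(du),
\end{equation}
where $\mathcal M$ is a nonempty set of probability measures on $(0,1]$
\cite{Kusuoka,Jouini}. They are monotone and satisfy
$\rho(a+bX)=a+b\rho(X)$ for $b\ge0$.

\begin{definition}
The \emph{tail profile} of $\rho$ is $\phi(v)=\rho(\xi)$, where $\xi$ is a
Bernoulli variable with mean $v\in[0,1]$.
\end{definition}

Since $\CVaR_u(\xi)=\min\{1,v/u\}$, the profile of \eqref{eq:kusuoka} is
nondecreasing, vanishes at $0$, and satisfies
\begin{equation}\label{eq:profile}
 \max\{v,\mu((0,v])\}\le\phi(v)\le1,\qquad\mu\in\mathcal M.
\end{equation}

\section{Problem Formulation}

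Let $\omega_1,\omega_2,\ldots$ be independent scenarios with a common unknown
law. In one \emph{rollout}, an algorithm chooses $\pi\in\Pi$ and an index $l$,
and observes only $r_1^\pi(\omega_l),\ldots,r_m^\pi(\omega_l)$. An index may
be used with several policies, as when a simulator is restarted from the same
seed. We count rollouts and do not charge for other computation.

\begin{assumption}\label{ass:compact}
The policy space $\Pi\subseteq[0,1]^d$ is nonempty, compact and known. In
particular, given a box, we can find a policy in it or determine that there is
none.
\end{assumption}

\begin{assumption}\label{ass:lip}
For all $i$, $\omega$ and $\pi,\pi'\in\Pi$, we have $r_i^\pi(\omega)\in[0,1]$
and $|r_i^\pi(\omega)-r_i^{\pi'}(\omega)|\le\|\pi-\pi'\|_\infty$.
\end{assumption}

\begin{assumption}\label{ass:tail}
Each $\rho_i$ is known and has the form \eqref{eq:kusuoka}, and its profile
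satisfies $\phi_i(v)\to0$ as $v\to0$.
\end{assumption}

Any known bounds and Lipschitz constants reduce to these by rescaling.
Scenario reuse and Lipschitz continuity in each scenario are both present in
the highway experiment of \cite{Source}.

\begin{problem}
Given $\delta\in(0,1)$, issue a sequence of reports that are all valid with
probability at least $1-\delta$ and whose gaps tend to zero, using as few
rollouts as possible.
\end{problem}

To state rates, we use the condition
\begin{equation}\label{eq:power}
 \phi_i(v)\le(v/\beta)^{1/\kappa_i}\quad\text{for all $i$ and $v$},
\end{equation}
with $\beta\in(0,1]$ and $\kappa_i\ge2$. It holds with $\kappa_i=2$ for the
expectation and for CVaR with tail probability at least $\beta$. For $s\ge1$,
the proportional hazard measure $\int_0^\infty\Pr(X>y)^{1/s}dy$ and the
mean-semideviation $\E X+\|[X-\E X]_+\|_s$ have profiles between $v^{1/s}$ and
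$2v^{1/s}$, so we can take $\kappa_i=\max\{2,s\}$. Define
\begin{equation}\label{eq:sigma}
\begin{gathered}
 k_i=\min\{m-i,d\},\qquad p=d+(d-1)k_1,\\
 \sigma=\max\Bigl\{p,\ \max_i\kappa_i(1+k_i)\Bigr\}.
\end{gathered}
\end{equation}
The exponent $p$ will account for searching the policy space, and
$\kappa_i(1+k_i)$ for estimating the risk of rule $i$.

\begin{remark}\label{rem:exact}
The exact oracle of \cite{Source}, for arbitrary risk measures, is the special
case in which the simulator returns $q_i(\pi)$ in every scenario and we take
each $\rho_i$ to be the expectation. The incumbent assumption of
\cite{Source} is a real restriction even there. Let $\Pi=[0,1]$,
$q_1=\min\{|\pi-\frac12|,|\pi-\frac13|\}$, $q_2=\pi$ and
$\gamma_1=\gamma_2=0$. If the incumbents are box centers, starting from
$\frac12$, the algorithm of \cite{Source} fixes $D_1=\{\frac13,\frac12\}$ and
never samples $\frac13$. Its second gap stays at least $\frac16$.
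\end{remark}

\section{Anytime Lexicographic Optimization via Multilevel Sampling and
Shifted Rounding}

We first attach a risk estimate to every dyadic box. These estimates are
functions of the scenario sequence alone, and the algorithm computes only
those that it needs.

\subsection{Box Estimates and Confidence Bounds}

Take the nested partitions of $[0,1]^d$ into dyadic boxes of side $2^{-t}$,
$t\ge0$. Let $\mathcal B_t$ contain the boxes of depth $t$ that meet $\Pi$,
and fix $c(B)\in B\cap\Pi$ for each. Only these boxes are considered below.

Fix a rule and omit its index. Let $B\in\mathcal B_T$, $T\ge1$, have ancestors
$B_0\supset\cdots\supset B_T=B$. Define the random variables
\[
 X_0=0,\qquad X_t=\max\{X_{t-1},\ r^{c(B_t)}-2^{-t}\}.
\]
By Assumption~\ref{ass:lip}, every $\pi\in B\cap\Pi$ satisfies
\begin{equation}\label{eq:bracket}
 X_t\le r^\pi\le X_t+2^{1-t}.
\end{equation}
Hence $0\le X_t-X_{t-1}\le w_t$, where $w_t=2^{2-t}$. Small increments can be
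estimated from few scenarios. To choose how many, let
\[
 \psi(v)=\int_0^1\phi(\min\{1,v/y^2\})\,dy,
\]
which tends to zero with $v$ by Assumption~\ref{ass:tail} and dominated
convergence. For $1\le t\le T$, let $v_t$ be the largest number in
$\{1,\frac12,\frac14,\ldots\}$ with $\psi(v_t)\le2^{t-T}/T$, and set
\begin{equation}\label{eq:n}
 n_{t,T}=\lceil\ell_T/v_t\rceil,\qquad \ell_T=\ln(m/\delta)+(d+4)T.
\end{equation}
Thus $v_t$ is nondecreasing and $n_{t,T}$ is nonincreasing in $t$.

For each $t$, we roll out $c(B_t)$ in the first $n_{t,T}$ scenarios. This
determines $X_t$ and $X_{t-1}$ in those scenarios. Let $\widehat M_t(\eta)$ be
the average over them of
\begin{equation}\label{eq:increment}
 [X_t-\eta]_+-[X_{t-1}-\eta]_+,
\end{equation}
and let $M_t(\eta)$ be its expectation. Let $\tau(u)$ be the number of
$t\in\{1,\ldots,T\}$ with $v_t\le u$, and let
$G=\{0,2^{-T},2\cdot2^{-T},\ldots,1\}$. Our estimates of $\CVaR_u$ and of the
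risk on $B$ are
\begin{align*}
 \widehat C(u)&=\min_{\eta\in G}
 \Bigl\{\eta+\frac1u\sum_{t=1}^{\tau(u)}\widehat M_t(\eta)\Bigr\},\\
 \widehat q(B)&=\sup_{\mu\in\mathcal M}\int\widehat C(u)\,\mu(du).
\end{align*}
The sum omits the depths that have too few scenarios to resolve a tail of
probability $u$.

\begin{lemma}\label{lem:estimate}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which
\[
 |\widehat q_i(B)-q_i(\pi)|\le18\cdot2^{-T}
\]
for all $i$, $T\ge1$, $B\in\mathcal B_T$ and $\pi\in B\cap\Pi$. If the
violations are deterministic, $\mathcal E$ always occurs.
\end{lemma}
\begin{proof}
The variable \eqref{eq:increment} lies in $[0,w_t]$, so its variance is at
most $w_tM_t(\eta)$. By Bernstein's inequality,
\begin{equation}\label{eq:bernstein}
 |\widehat M_t(\eta)-M_t(\eta)|\le\sqrt{2w_tv_tM_t(\eta)}+w_tv_t
\end{equation}
fails with probability at most $2e^{-\ell_T}$. Let $\mathcal E$ be the event
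that it holds for all rules, $T$, $B$, $t$ and $\eta\in G$. Since
$2T(2^T+1)\le8^T$, the complement has probability at most
$\sum_{T\ge1}m2^{dT}8^Te^{-\ell_T}\le\delta$. For deterministic violations,
$\widehat M_t=M_t$.

Assume $\mathcal E$ and fix $u$. Put $\tau=\tau(u)$, $X=X_\tau$ and
\[
 \Gamma=4\sum_{t=1}^{\tau}w_t\sqrt{v_t/u}.
\]
Let $J(\eta)$ be the objective in \eqref{eq:cvar} and $\widehat J(\eta)$ the
objective defining $\widehat C(u)$. For $\eta\ge0$, telescoping gives
$J(\eta)=\eta+u^{-1}\sum_{t\le\tau}M_t(\eta)$. For $b>0$, let $\eta_b$ be the
least $\eta\ge0$ with $\Pr(X>\eta)\le b$. Then $\eta_{2u}\le\eta_u\le1$.

For $t\le\tau$, the variable \eqref{eq:increment} is nonincreasing in $\eta$
and vanishes unless $X>\eta$. Hence $M_t(\eta_{2u})\le2uw_t$. With
$a_t(\eta)=[M_t(\eta)-M_t(\eta_{2u})]_+$, we get
$M_t(\eta)\le2uw_t+a_t(\eta)$. Substitute this in \eqref{eq:bernstein} and use
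$\sqrt{2wva}\le a/2+wv$ and $v_t\le u$. The error is at most
$a_t(\eta)/2+4w_t\sqrt{uv_t}$. Summing over $t$ gives
\begin{equation}\label{eq:J}
 |\widehat J(\eta)-J(\eta)|\le\frac{a(\eta)}{2u}+\Gamma,\qquad\eta\in G,
\end{equation}
where $a(\eta)=\sum_{t\le\tau}a_t(\eta)$.

If $\eta\ge\eta_{2u}$, then $a(\eta)=0$. If $\eta<\eta_{2u}$, then
\[
 a(\eta)=\int_\eta^{\eta_{2u}}\Pr(X>y)\,dy\ge2u(\eta_{2u}-\eta),
\]
and therefore
\[
 J(\eta)-J(\eta_{2u})=\frac{a(\eta)}u-(\eta_{2u}-\eta)\ge\frac{a(\eta)}{2u}.
\]
In both cases \eqref{eq:J} gives $\widehat J(\eta)\ge\CVaR_u(X)-\Gamma$. At
the least grid point $\eta\ge\eta_u$, we have $a(\eta)=0$ and
$J(\eta)\le J(\eta_u)+2^{-T}$. Thus
\[
 -\Gamma\le\widehat C(u)-\CVaR_u(X)\le\Gamma+2^{-T}.
\]
By \eqref{eq:bracket}, $0\le\CVaR_u(r^\pi)-\CVaR_u(X)\le2^{1-\tau}$. If
$\tau<T$, then $2^{1-\tau}=w_{\tau+1}$ and $v_{\tau+1}>u$. In all cases,
\begin{multline}\label{eq:allu}
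 |\widehat C(u)-\CVaR_u(r^\pi)|\\
 \le2^{1-T}+4\sum_{t=1}^Tw_t\min\{1,\sqrt{v_t/u}\}.
\end{multline}
Finally, \eqref{eq:profile} gives, for every $\mu\in\mathcal M$,
\[
 \int\min\{1,\sqrt{v/u}\}\,d\mu=\int_0^1\mu\{u\le v/y^2\}\,dy\le\psi(v).
\]
The integral of the right side of \eqref{eq:allu} is therefore at most
$2^{1-T}+4\sum_tw_t2^{t-T}/T=18\cdot2^{-T}$, uniformly in $\mu$.
\end{proof}

Set $\widehat e_i(B)=0$ for the box of depth zero. For $B\in\mathcal B_T$ with
parent $B^-$, let $\widehat e_i(B)$ be the point nearest to
$[\widehat q_i(B)-\gamma_i]_+$ in the interval with center $\widehat e_i(B^-)$
and radius $36\cdot2^{-T}$. On $\mathcal E$,
\begin{equation}\label{eq:ehat}
 |\widehat e_i(B)-e_i(\pi)|\le18\cdot2^{-T},\qquad\pi\in B\cap\Pi.
\end{equation}
Indeed, by induction the interval contains $e_i(\pi)$, so the projection does
not increase the error. Whether or not $\mathcal E$ occurs, every descendant
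$B'$ of $B\in\mathcal B_t$ satisfies
\begin{equation}\label{eq:consistent}
 |\widehat e_i(B')-\widehat e_i(B)|\le36\cdot2^{-t}.
\end{equation}

\subsection{Certified Anytime Algorithm}

Algorithm~\ref{alg} runs in stages with target gaps
$\eps=\frac12,\frac14,\ldots$. Within a stage, let $C_0=6\cdot2^d\,74^m$, let
$T_i$ be the least integer such that
\begin{equation}\label{eq:T}
 2^{-T_i}\le\frac{\eps^{1+k_i}}{36mC_0},
\end{equation}
and put $\theta_i=18\cdot2^{-T_i}/\eps$. Higher priorities receive at least as
much accuracy, since $T_1\ge\cdots\ge T_m$. We call the boxes of depth $T_1$
\emph{leaves}.

For $B\in\mathcal B_t$ with $t\le T_1$, let $F_i(B)$ be $\widehat e_i/\eps$
evaluated at the ancestor of $B$ of depth $\min\{t,T_i\}$. Let
$s_t=36\cdot2^{-t}/\eps$ for $t<T_1$, and $s_{T_1}=0$. By
\eqref{eq:consistent}, every leaf $B'\subseteq B$ satisfies
\begin{equation}\label{eq:osc}
 \|F(B')-F(B)\|_\infty\le s_t.
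\end{equation}
Given a shift $z\in\R^m$, the \emph{label} of a leaf $B'$ is
$\lceil F(B')+z\rceil$. The labels of all leaves in $B$ lie componentwise
between
\[
 \underline\lambda(B)=\lceil F(B)+z-s_t\one\rceil,\quad
 \overline\lambda(B)=\lceil F(B)+z+s_t\one\rceil.
\]
For a box $A$ of depth at most $T_1$, define
\[
 K_A(z)=\lexmin\{\lceil F(B')+z\rceil\mid B'\subseteq A\text{ is a leaf}\},
\]
and write $K(z)$ when $A$ has depth zero. The routine \textsc{Search} computes
$K(z)$. A stage ends when two nearby shifts give the same answer.

\begin{algorithm}[t]
\caption{Anytime Certification from Rollouts}\label{alg}
\begin{algorithmic}[1]
\State report any policy with $\overline\alpha=\one$ and gap $1$
\For{$\eps=1/2,1/4,\ldots$}
  \Repeat
    \State draw an independent uniform $z\in[0,1]^m$
    \State $(\lambda^+,\widehat\pi)\gets\Call{Search}{z+\theta}$
    \State $(\lambda^-,\cdot)\gets\Call{Search}{z-\theta}$
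  \Until{$\lambda^+=\lambda^-$}
  \State report $(\widehat\pi,\ \eps(\lambda^+-z),\ \eps)$
\EndFor
\Function{Search}{$z$}
  \State $\mathcal O_0\gets\mathcal B_0$
  \For{$t=0,\ldots,T_1$}
    \State compute $F(B)$ for all $B\in\mathcal O_t$
    \State $B^\star\gets$ a box of $\bigcup_{t'\le t}\mathcal O_{t'}$
           with $\preceq$-least $\overline\lambda$
    \State $\mathcal R\gets\{B\in\mathcal O_t\mid
           \underline\lambda(B)\prec\overline\lambda(B^\star)\}$
    \State $\mathcal O_{t+1}\gets$ children of the boxes in $\mathcal R$
  \EndFor
  \State \Return $(\overline\lambda(B^\star),c(B^\star))$
\EndFunction
\end{algorithmic}
\end{algorithm}

Boxes of $\mathcal O_T$ with a common ancestor share the rollouts at that
ancestor. Let $N_{t,T}$ be the number of boxes of depth $t$ that contain a box
of $\mathcal O_T$. One call of \textsc{Search} then spends at most
\begin{equation}\label{eq:cost}
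 \sum_{1\le t\le T\le T_i}N_{t,T}\,n_{t,T}
\end{equation}
rollouts on rule $i$, where $n_{t,T}$ is computed from $\phi_i$.

\subsection{Correctness of Algorithm~\ref{alg}}

\begin{lemma}\label{lem:search}
\textsc{Search}$(z)$ returns $K(z)$ and a policy whose leaf has label $K(z)$.
\end{lemma}
\begin{proof}
The vector $\overline\lambda(B^\star)$ never increases in the order $\preceq$.
Consider a leaf with label $K(z)$. If it belongs to $\mathcal O_{T_1}$, then
its upper label is $K(z)$. Otherwise some ancestor $B$ was discarded, and at
that time $\overline\lambda(B^\star)\preceq\underline\lambda(B)\le K(z)$.
Either way, $\overline\lambda(B^\star)\preceq K(z)$ at the end. The label
$\lambda$ of any leaf in $B^\star$ satisfies
$K(z)\preceq\lambda\le\overline\lambda(B^\star)$, so all three vectors
coincide.
\end{proof}

\begin{theorem}\label{thm:valid}
Under Assumptions~\ref{ass:compact}--\ref{ass:tail}, with probability at least
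$1-\delta$ every report of Algorithm~\ref{alg} is valid. If the violations are
deterministic, every report is always valid.
\end{theorem}
\begin{proof}
The first report is valid because $e_i\in[0,1]$. Assume $\mathcal E$ and
consider a later report, with $\lambda=\lambda^+=\lambda^-$. Let $B_\pi$ be
the leaf containing $\pi$ and let $\Lambda(\pi)=\lceil e(\pi)/\eps+z\rceil$.
By \eqref{eq:ehat},
\[
 \lceil F(B_\pi)+z-\theta\rceil\le\Lambda(\pi)
 \le\lceil F(B_\pi)+z+\theta\rceil.
\]
Lemma~\ref{lem:search} now gives $\Lambda(\widehat\pi)\le\lambda$ and
$\lambda\preceq\Lambda(\pi)$ for all $\pi\in\Pi$.

Since $\overline\alpha=\eps(\lambda-z)$, the inequality
$e_i(\pi)\le\overline\alpha_i$ is equivalent to $\Lambda_i(\pi)\le\lambda_i$.
Hence $\widehat\pi\in D_m$. If $\pi\in D_{i-1}$, then
$\Lambda_j(\pi)\le\lambda_j$ for $j<i$. Together with
$\lambda\preceq\Lambda(\pi)$, this forces equality for $j<i$ and
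$\Lambda_i(\pi)\ge\lambda_i$. The last inequality means
$e_i(\pi)>\overline\alpha_i-\eps$.
\end{proof}

\subsection{Convergence}

In the next two lemmas, the scenario sequence is fixed and arbitrary, and $z$
is uniform on a translate of $[0,1]^m$. Let $R_t=\max\{1,2^{-t}/\eps\}$. The
letter $C$ denotes constants that depend only on $d$, $m$ and, when
\eqref{eq:power} is assumed, $\kappa=\max_i\kappa_i$.

\begin{lemma}\label{lem:stable}
For $A\in\mathcal B_t$ with $t\le T_1$ and any vector $b\ge0$,
\[
 \Pr\bigl(K_A(z-b)\ne K_A(z+b)\bigr)\le C_0\sum_{j=1}^mb_jR_t^{k_j}.
\]
\end{lemma}
\begin{proof}
We may assume that all $b_j\le\frac12$, since otherwise the bound exceeds one.
Pass from $z-b$ to $z+b$ one coordinate at a time. For step $j$, condition on
all coordinates of $z$ except $z_j$.

Let $S$ be the number of distinct suffixes
$(\lambda_{j+1},\ldots,\lambda_m)$ among the labels of the leaves in $A$. By
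\eqref{eq:osc}, each entry takes at most $74R_t$ values, so
$S\le(74R_t)^{m-j}$. We can also split $A$ into at most $(2R_t)^d$ dyadic
boxes of side at most $\eps$ and depth at most $T_1$. Each has at most $74^m$
suffixes. The two bounds give $S\le2^d74^mR_t^{k_j}$.

View $K_A$ as a function of the $j$th shift coordinate $y$, which ranges over
an interval of length at most two. This function is nondecreasing for
$\preceq$. Its first $j-1$ entries, and the leaves that attain them, do not
depend on $y$. Its $j$th entry is $\lceil x+y\rceil$, where $x$ is the minimum
of $F_j$ over those leaves, and so takes at most three values. The function
thus has at most $3S$ values and, by monotonicity, at most $3S$ jumps. Step
$j$ changes $K_A$ only if $z_j$ is within $b_j$ of a jump. This has
probability at most $6Sb_j$.
\end{proof}

At depth zero, Lemma~\ref{lem:stable} controls the number of repetitions in a
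stage. At the other depths, it controls the cost of each repetition.

\begin{lemma}\label{lem:ancestors}
In \textsc{Search}$(z)$, for $1\le t\le T\le T_1$,
\[
 \E N_{t,T}\le2^{dt}\min\{1,\ C\,2^{-T}\eps^{-1}R_t^{k_1}\}.
\]
\end{lemma}
\begin{proof}
Clearly $N_{t,T}\le2^{dt}$. Let $t<T$ and $s=s_{T-1}$, and suppose that
$A\in\mathcal B_t$ contains a box of $\mathcal O_T$. Its parent $B\subseteq A$
was retained at depth $T-1$. With $B^\star$ taken at that time,
\eqref{eq:osc} gives
\[
 K_A(z-2s\one)\preceq\underline\lambda(B)\prec\overline\lambda(B^\star).
\]
We claim that
$\overline\lambda(B^\star)\preceq\lceil F(B')+z+2s\one\rceil$ for every leaf
$B'$. If $B'$ has an ancestor in $\mathcal O_{T-1}$, the upper label of that
ancestor lies between the two vectors. Otherwise an ancestor was discarded
earlier, and its lower label lies between them. Hence
$K_A(z-2s\one)\ne K_A(z+2s\one)$. Apply Lemma~\ref{lem:stable}, use
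$k_j\le k_1$, and sum over $A$. The case $t=T$ follows from
$N_{T,T}\le2^dN_{T-1,T}$ and $R_{T-1}\le2R_T$.
\end{proof}

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{ass:compact}--\ref{ass:tail}, the gap $\eps(N)$ last
reported within $N$ rollouts tends to zero almost surely. If \eqref{eq:power}
also holds, the expected number of rollouts through the stage with gap $\eps$
is at most
\begin{equation}\label{eq:main}
 \frac{C}{\beta\,\eps^{\sigma}}
 \Bigl(\ln\frac1\eps\Bigr)^{2\kappa+2}\ln\frac1{\eps\delta},
\end{equation}
and $\eps(N)\le N^{-1/\sigma+o(1)}$ almost surely.
\end{theorem}
\begin{proof}
Condition on the scenarios. The repetitions in a stage are then independent
and identically distributed, and each uses finitely many rollouts. By
Lemma~\ref{lem:stable} with $t=0$ and by \eqref{eq:T}, each fails with
probability at most $C_0\sum_j\theta_j\eps^{-k_j}\le\frac12$. Every stage
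therefore ends almost surely, which proves the first claim.

Assume \eqref{eq:power} and fix rule $i$. For
$x=(v/\beta)^{1/\kappa_i}\le1$, the condition $\kappa_i\ge2$ gives
\[
 \psi(v)\le\int_0^1\min\{1,x/y\}\,dy=x(1+\ln(1/x)).
\]
For $x=2^{t-T}/(8T^2)$, the right side is at most $2^{t-T}/T$. Hence
$v_t\ge\beta x^{\kappa_i}/2$ and
\[
 n_{t,T}\le C\beta^{-1}\ell_T\,T^{2\kappa_i}\,2^{\kappa_i(T-t)}.
\]
The sum \eqref{eq:cost} has at most $T_i^2$ terms, and
$T_i\le C\ln(1/\eps)$. It remains to prove that
\[
 W:=2^{\kappa_i(T-t)}\,\E N_{t,T}\le C\eps^{-\sigma}.
\]
Let $h=2^{-T_i}$, which is within a constant factor of $\eps^{1+k_i}$, and let
$y=2^{-t}\in[h,1]$.

If $k_i<k_1$, the first bound of Lemma~\ref{lem:ancestors} gives
\[
 W\le y^{-d}(y/h)^{\kappa_i}\le\max\{h^{-d},h^{-\kappa_i}\}.
\]
This suffices, since $d(1+k_i)\le dk_1\le p$.

If $k_i=k_1$, the second bound and $2^{-T}\ge h$ give
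\[
 W\le C\eps^{-1}h^{1-\kappa_i}\,y^{\kappa_i-d}\max\{1,y/\eps\}^{k_1}.
\]
The logarithm of the right side is convex in $\ln y$, so its maximum is at an
endpoint. At $y=h$ the value is $C\eps^{-1}h^{1-d}\le C\eps^{-p}$. At $y=1$ it
is $C\eps^{-1-k_i}h^{1-\kappa_i}\le C\eps^{-\kappa_i(1+k_i)}$.

Thus \eqref{eq:main} bounds the expected cost of one repetition. Wald's
identity adds a factor of at most two for the stage, and the earlier stages
contribute a geometric sum. By Markov's inequality and the Borel--Cantelli
lemma, almost surely the cost through the stage $\eps=2^{-n}$ is at most $n^2$
times \eqref{eq:main} for all large $n$. Inverting this bound gives the last
claim.
\end{proof}

\section{Lower Bounds}

In this section $\Pi=[0,1]^d$, all thresholds are zero, and $\eps\le10^{-3}$.
The risk measures are fixed, and an \emph{instance} is a family of violations
satisfying Assumption~\ref{ass:lip}. A possibly randomized algorithm is
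\emph{$(\eps,\delta)$-correct} if, on every instance, the probability that it
stops and returns $\widehat\pi$ with $g(\widehat\pi)>\eps$ is at most
$\delta$. Let $N$ be its number of rollouts, with $N=\infty$ if it never
stops. An anytime algorithm whose reports are all valid with probability
$1-\delta$ becomes $(\eps,\delta)$-correct when stopped at its first gap of at
most $\eps$.

\subsection{A Staircase of Trade-offs}

We build instances in which a change of order $\eps^{1+k_j}$ in the risk of
rule $j$ decides whether a policy is acceptable. Fix $j$ and let
\[
 k=k_j,\qquad n=\lfloor1/(24\eps)\rfloor\ge41,\qquad h=2\eps n^{-k}.
\]
Let $\st:\R\to\R$ equal $a$ on $[3a-1,3a+1]$ for each integer $a$, and
interpolate linearly in between. For $s=1,\ldots,k$, define
\begin{align*}
 y_s(\pi)&=\min\Bigl\{\frac{\pi_s}{2\eps},\frac{1-\pi_s}{2\eps},3n-2\Bigr\},\\
 r_{j+s}^\pi&=2\eps\bigl(n-\st(y_s(\pi)-1)\bigr).
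\end{align*}
These violations are deterministic and satisfy Assumption~\ref{ass:lip}. All
rules other than $j,\ldots,j+k$ vanish. Rule $j$ will be a random perturbation
of
\[
 f(\pi)=2\eps\sum_{s=1}^kn^{-s}\st(y_s(\pi)),
\]
which is $\frac14$-Lipschitz with values in $[0,2\eps]$.

For $a\in\{0,\ldots,n-1\}^k$, the \emph{plateau} $Z_a$ is the set of policies
with $y_s(\pi)\in[3a_s,3a_s+1]$ for all $s$. For $k=0$, the only plateau is
$\Pi$. The plateaus are disjoint. Each contains a box with $k$ sides of length
$2\eps$ and $d-k$ sides of length one, a point with $\pi_1\le\frac14$, and a
point with $\pi_1\ge\frac34$.

\begin{lemma}\label{lem:stair}
Suppose $q_j=f+\zeta$ and let $\pi\in\Pi$. If every plateau $Z_a$ contains a
policy $\pi^a$ with $\zeta(\pi^a)\le\zeta(\pi)-h$, then $g(\pi)\ge2\eps$.
\end{lemma}
\begin{proof}
Let $\ind(a)=\sum_sa_sn^{k-s}$. On $Z_a$ we have $f=h\ind(a)$ and
$q_{j+s}=2\eps(n-a_s)$. Now take $a_s=\lfloor\st(y_s(\pi))\rfloor$. Then
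$y_s(\pi)<3a_s+2$, so $\st(y_s(\pi)-1)\le a_s$. Consequently,
\[
 f(\pi)\ge h\ind(a),\qquad q_{j+s}(\pi)\ge2\eps(n-a_s).
\]
If $\ind(a)=n^k-1$, then $q_j(\pi)-q_j(\pi^0)\ge hn^k=2\eps$, and the earlier
rules vanish. Otherwise, let $\ind(a')=\ind(a)+1$ and let $s$ be the first
coordinate in which $a'$ differs from $a$, so that $a'_s=a_s+1$. The policy
$\pi^{a'}$ is no worse than $\pi$ on rules $1,\ldots,j+s-1$ and is better by
at least $2\eps$ on rule $j+s$.
\end{proof}

\subsection{The Costs of Estimation and Search}

Our scenarios consist of independent Bernoulli variables. Suppose two
instances differ only in that some of these variables have mean $v$ in the
first and $v'$ in the second, with $v,v'\in(0,1)$. Let $N'$ count the distinct
draws of those variables on which the performed rollouts depend. Regard each
variable as a bandit arm, pulled when a rollout first needs its value in a
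given scenario. For an event determined by the stopped run, with probabilities
$P$ and $P'$ in the two instances, \cite[Lemma~1]{Kaufmann} states that
$\E N'\kl(v,v')\ge\kl(P,P')$. Here $\kl$ is the Bernoulli relative entropy and
$\E$ refers to the first instance. Since $\kl(P,P')\ge P\ln(1/P')-\ln2$,
\begin{equation}\label{eq:change}
 \E N'\ge\frac{\ln(1/(4\delta))}{2\kl(v,v')}
 \quad\text{if }P\ge\tfrac12\text{ and }P'\le\delta.
\end{equation}
Our events imply stopping, so runs that may not stop are handled by truncating
and passing to the limit. In the next two proofs we may assume that the
algorithm stops almost surely on the first instance, as otherwise
$\E N=\infty$. We take $\delta\le\frac18$ and risk measures of the form
\eqref{eq:kusuoka}.

\begin{lemma}\label{lem:tilt}
If $v,v'\in(0,1)$ and $\phi_j(v)-\phi_j(v')\ge32h$, then every
$(\eps,\delta)$-correct algorithm has, on some instance,
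$\E N\ge\ln(1/(4\delta))/(2\kl(v,v'))$.
\end{lemma}
\begin{proof}
Choose $b\in[\phi_j(v')+16h,\ \phi_j(v)-16h]$ and let
\begin{equation}\label{eq:tilt}
 r_j^\pi=f(\pi)+\tfrac14\bigl(\pi_1\xi+(1-\pi_1)b\bigr),
\end{equation}
where $\xi$ is Bernoulli. Assumption~\ref{ass:lip} holds, and
$4\zeta(\pi)=b+\pi_1(\phi_j(\E\xi)-b)$. If $\E\xi=v$, the slope of $\zeta$ in
$\pi_1$ is at least $4h$. Lemma~\ref{lem:stair} then gives $g(\pi)\ge2\eps$
whenever $\pi_1\ge\frac12$. If $\E\xi=v'$, the same holds whenever
$\pi_1\le\frac12$. Apply \eqref{eq:change} to the event of stopping with
$\widehat\pi_1<\frac12$, noting that $N'\le N$.
\end{proof}

\begin{lemma}\label{lem:hidden}
There is $c_d>0$, depending only on $d$, with the following property. If
$v,v'\in(0,1)$ and $\phi_1(v)-\phi_1(v')\ge\frac14$, then every
$(\eps,\delta)$-correct algorithm has, on some instance,
\[
 \E N\ge c_d\,\eps^{-p}\,\frac{\ln(1/(4\delta))}{\kl(v,v')}.
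\]
Moreover, every algorithm that is $(\eps,\delta)$-correct on the deterministic
instances has $\E N+1\ge c_d\eps^{-p}$ on one of them.
\end{lemma}
\begin{proof}
Take $j=1$. Partition $\R^d$ into a grid of half-open cubes $Q$ of side $16h$,
and let $\chi_Q(\pi)=[1-\operatorname{dist}_\infty(\pi,Q)/(8h)]_+$. This
function equals one on $Q$ and vanishes at the centers of all other cubes. At
any point, at most $2^d$ of these functions are positive. With independent
Bernoulli variables $\xi_Q$, put
\[
 r_1^\pi=f(\pi)+4h\max_Q\xi_Q\chi_Q(\pi).
\]
Assumption~\ref{ass:lip} holds. By monotonicity of $\rho_1$, we have
$\zeta\ge4h\phi_1(\E\xi_Q)$ on $Q$, with equality at its center.

Every plateau contains at least
\[
 H=\lfloor\eps/(8h)\rfloor^k\lfloor1/(16h)\rfloor^{d-k}
 \ge(2\eps)^k(32h)^{-d}
\]
centers, where a factor with exponent zero is omitted. We have $H\ge2$, and
the right side is at least a constant times
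$\eps^{k-d(1+k)}=\eps^{-p}$. Form disjoint sets $U_1,\ldots,U_H$, each the
union of one cube centered in each plateau. In instance $0$ all means are $v$.
In instance $l$ the cubes of $U_l$ have mean $v'$ instead. By
Lemma~\ref{lem:stair}, $g\ge2\eps$ outside $U_l$ in instance $l$.

In instance $0$, the event of stopping with $\widehat\pi\notin U_l$ has
probability at least $\frac12$ for all but at most one $l$. In instance $l$,
it has probability at most $\delta$. Sum \eqref{eq:change} over these indices.
Each rollout depends on at most $2^d$ draws, so
\[
 2^d\,\E N\ge(H-1)\frac{\ln(1/(4\delta))}{2\kl(v,v')}.
\]

For the second claim, take $v=1$ and $v'=0$. Instances $0$ and $l$ are then
deterministic and agree outside $U_l$. In instance $0$, the algorithm must
therefore query or return a point of $U_l$ with probability at least
$1-\delta$. Summing over $l$ gives $\E N+1\ge(1-\delta)H$.
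\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:tail} and \eqref{eq:power} hold, and that
$\inf_{v>0}\phi_i(v)v^{-1/\kappa_i}>0$ for each $i$ with $\kappa_i>2$. There
is $c>0$, depending on $d$ and the risk measures, such that for all
sufficiently small $\eps$ and all $\delta\le\frac18$, every
$(\eps,\delta)$-correct algorithm has, on some instance,
\[
 \E N\ge c\,\eps^{-\sigma}\ln(1/\delta).
\]
If $\rho_1=\CVaR_\beta$ and all $\kappa_i=2$, this holds for all
$\eps\le10^{-3}$ with $c=c'_d/\beta$, where $c'_d>0$ depends only on $d$.
\end{theorem}
\begin{proof}
For each $i$ and small $\Delta$, we find $v,v'\in(0,1)$ with
\begin{equation}\label{eq:pair}
 \phi_i(v)-\phi_i(v')\ge\Delta,\qquad\kl(v,v')=O(\Delta^{\kappa_i}).
\end{equation}
We use $\kl(v,v')\le(v-v')^2/(v'(1-v'))$.

Fix $v_0>0$ with $\phi_i(v_0)\le\frac14$. By \eqref{eq:profile},
$v_0\le\frac14$ and $\phi_i(\frac12)\ge\frac12$. If $\kappa_i=2$, divide
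$[v_0,\frac12]$ into $\lfloor1/(4\Delta)\rfloor$ equal intervals. The profile
increases by at least $\Delta$ on one of them, and its endpoints satisfy
\eqref{eq:pair}. If $\kappa_i>2$ and $\phi_i(v)\ge c_iv^{1/\kappa_i}$, take
$v'=\beta\Delta^{\kappa_i}$ and $v=(2\Delta/c_i)^{\kappa_i}$.

Apply Lemma~\ref{lem:tilt} with $j=i$ and $\Delta=32h=O(\eps^{1+k_i})$ to
obtain the exponent $\kappa_i(1+k_i)$. Apply Lemma~\ref{lem:hidden} with
$v=\frac12$ and the value $v'=v_0$ of rule $1$ to obtain the exponent $p$.
Since $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$, the first claim follows.

For $\rho_1=\CVaR_\beta$ and $\Delta\le\frac14$, take $v=\beta/2$ and
$v'=\beta(\frac12-\Delta)$. Then $\phi_1(v)-\phi_1(v')=\Delta$ and
$\kl(v,v')\le8\beta\Delta^2$. Use $\Delta=32h$ in Lemma~\ref{lem:tilt} with
$j=1$, and $\Delta=\frac14$ in Lemma~\ref{lem:hidden}.
\end{proof}

\begin{remark}
Deterministic instances model exact risk evaluations, so by
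Lemma~\ref{lem:hidden} an exact oracle must be called $\Omega(\eps^{-p})$
times. Whenever $\sigma=p$, Algorithm~\ref{alg} therefore needs no more single
rollouts in the worst case, up to logarithms and the factor $C/\beta$, than
any method needs exact evaluations. This covers all rulebooks built from
expectation and CVaR when $d\ge3$. Formula \eqref{eq:sigma} also shows how
priority interacts with the risk measure: the exponent $\kappa_i$ is
multiplied by $1+k_i$, which is largest for the highest rule.
\end{remark}

\subsection{Risk Measures That Cannot Be Certified}

Finally, we show that the limit in Assumption~\ref{ass:tail} is necessary.
Worst-case risk has $\phi(v)=1$ for every $v>0$. Value at Risk is not
coherent, but it is also covered below because its profile is a step function.

\begin{theorem}\label{thm:impossible}
Suppose that each $\rho_i$ has the form \eqref{eq:kusuoka} or is a Value at
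Risk, and that some $\phi_j$ is discontinuous at a point $v_0\in[0,1]$. For
every sufficiently small $\eps$, there is an instance on which every
$(\eps,\delta)$-correct algorithm stops with probability at most $2\delta$.
\end{theorem}
\begin{proof}
The profile is monotone. Suppose that $\phi_j(v)\ge\phi_j(v_0)+\Delta$ for all
$v>v_0$, where $\Delta>0$ and $v_0<1$; a jump on the left is symmetric. Let
$\eps\le\Delta/64$, so that $16h\le\Delta/2$, and use \eqref{eq:tilt} with
$b=\phi_j(v_0)+\Delta/2$. The computation of $\zeta$ in Lemma~\ref{lem:tilt}
used only translation equivariance and positive homogeneity, which Value at
Risk also has.

When $\E\xi=v_0$, stopping with $\widehat\pi_1\le\frac12$ is an error and has
probability at most $\delta$. When $\E\xi=v>v_0$, the same is true of stopping
with $\widehat\pi_1>\frac12$. The first $M$ rollouts of the two runs can be
coupled to differ with probability at most $M(v-v_0)$. Hence, when
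$\E\xi=v_0$, stopping within $M$ rollouts with $\widehat\pi_1>\frac12$ has
probability at most $\delta+M(v-v_0)$. Let $v\downarrow v_0$ and then
$M\to\infty$.
\end{proof}

\section{Conclusions and Future Work}

We showed that the optimality gaps of a risk-aware rulebook can be certified
for the true risks from a simulator with replayable scenarios and bounded
Lipschitz violations. Among law-invariant coherent risk measures, convergence
can be guaranteed exactly when every tail profile is continuous at zero. For
CVaR and for power-law profiles, the worst-case number of rollouts has the
exponent $\sigma$ in \eqref{eq:sigma}.

Some questions remain. The upper and lower bounds differ by powers of
$\ln(1/\eps)$. The constants in the upper bound are large, and we have not
tested the algorithm numerically. Our bounds concern the worst case, and
instance-dependent versions in the style of \cite{Bachoc,Zhao} would better
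describe easy problems. Finally, simulators with discrete mode switches may
have Lipschitz risks without being Lipschitz in each scenario, and they fall
outside our analysis.

\end{document}
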